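# Exact Scaling Laws for the Best First-Order Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws predict the loss from the model size and the length of training, and they depend on the optimizer. For a quadratic objective restricted to its top $d$ eigendirections, Volkova et al. (2026) proved a two-phase law for $k$ steps of gradient descent, with upper bounds on the optimization error. We determine the law of the *best* first-order method in the same model. For regular spectra with eigenvalue exponent $\alpha$ and spectral dimension $\omega$, we obtain 1) the smallest attainable excess loss up to a factor $1+o(1)$, however $k$ and $d$ grow, and 2) the exact exponential rate of the optimization error from the end of the power law until termination at $k=d$. Under power decays, the error decreases as $k^{-(\alpha+2)\omega}$ with an explicit constant, and saturation begins at $k\asymp d^{\alpha/(\alpha+2)}$, compared with $k\asymp d^\alpha$ for gradient descent. It follows that 3) the best compute-optimal exponent is exactly $1+\alpha/2$ times that of gradient descent. We also make the original gradient descent law sharp under its original hypothesis.

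## 1. Introduction

Large training runs are commonly planned with the Chinchilla law (Hoffmann et al., 2022),
$$
L=\frac{A}{N^{a_N}}+\frac{B}{D^{a_D}}+E, \tag{1}
$$
where $N$ counts parameters and $D$ counts tokens. Volkova et al. (2026) incorporate the optimizer by multiplying $N$ and $D$ by efficiency factors $\rho_N$ and $\rho_D$. They support the form (1) with a theorem about gradient descent (GD) on a quadratic with eigenvalues $\lambda_i$ and spectral dimension $\omega$. At width $d$ and after $k$ steps, it gives
$$
L-L^*=\Theta(\lambda_d^\omega)+
\begin{cases}\widetilde{\mathcal O}(k^{-\omega}),&k\lambda_d\le1,\\ \mathcal O(e^{-2k\lambda_d}),&k\lambda_d>1.\end{cases} \tag{2}
$$

This result concerns one optimizer, so it leaves open how far a better optimizer can move the law. Step-size schedules, momentum, line searches and conjugate gradients (CG) all change the second term. An answer requires a lower bound for all of these methods on the *given* problem, with width and training time growing together.

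**Contribution.** We prove such a bound and match it, including the leading constant. The law of the best method is governed by a time scale $T_k$, an explicit multiple of $k/\sqrt{\lambda_k}$, and by the crossover variable $T_k\sqrt{\lambda_d}$. Our results are the following.

- We find the optimal excess loss up to $1+o(1)$, uniformly in the relative sizes of $k$ and $d$ (Theorem 3.4). The result holds for every regular spectrum and all $\alpha,\omega>0$. It allows slowly varying corrections to the eigenvalues and Gaussian random targets.
- We identify three phases of the optimal optimization error. We give an asymptotic equivalent in the first and the exact exponential rate in the other two.
- We derive the compute-optimal frontier of first-order methods, with its constant (Corollary 3.5).
- Under the hypothesis of (2) alone, we remove its logarithmic factors and supply matching lower bounds (Proposition 3.2). This part is elementary and serves as our baseline.

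## 2. Background and Related Work

**Scaling laws for fixed optimizers.** Spectral dimension was used to study polynomial iterations by Berthier et al. (2020). Bach (2026) derives asymptotic equivalents for GD and several of its variants in infinite dimension. Incomplete Gamma corrections for finite dimension appear in Volkova et al. (2026), for exact power decays, and in De Sa et al. (2026). Random-feature models give joint laws in width and time for particular algorithms (Bordelon et al., 2024; Paquette et al., 2024; Ferbach et al., 2025; Kim et al., 2026).

**Optimal methods under power laws.** The closest work is Velikanov & Yarotsky (2024), which builds on Nemirovskiy & Polyak (1984) and Hanke (1996). In infinite dimension, CG has error $\mathcal O(k^{-(\alpha+2)\omega})$. Hanke obtained matching lower bounds for $\alpha=1,2$ from explicit orthogonal polynomials. Velikanov and Yarotsky construct an operator attaining this order for each $\alpha$ and each non-integer $\omega$. These results identify the worst-case exponent at infinite width. We determine the constant on every regular instance, together with the full dependence on width.

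**Potential theory.** Zeros of discrete orthogonal polynomials are described by a constrained energy problem (Rakhmanov, 1996; Dragnev & Saff, 1997). Beckermann & Kuijlaars (2001) applied this to CG with $k$ proportional to $d$, and our Phase 3 adapts their approach to an unbounded limiting spectrum. This theory is accurate up to factors $e^{o(k)}$. When $k=o(d)$, the entire optimization error is such a factor, so Phases 1 and 2 need a finer argument.

**Christoffel functions.** The optimal error is a Christoffel function evaluated at zero. Danka & Totik (2015) treat power-type weights on arcs and curves. Eichinger et al. (2024) characterize local kernel limits, at a scale expressed through the Christoffel function itself. Our task includes finding that scale, for a discrete measure that changes with $d$. We borrow three ideas: writing a zero distribution as a mixture of arcsine laws (Kuijlaars & Van Assche, 1999), passing to entire functions of exponential type (Lubinsky, 2008), and controlling such functions by dense samples (Duffin & Schaeffer, 1945).

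## 3. Theoretical Analysis

**Problem Setup.** We use the model of Volkova et al. (2026). Let
$$
L(\theta)=L^*+\tfrac12\langle\theta-\theta^*,H(\theta-\theta^*)\rangle
$$
with $H$ compact and positive. Fix $\gamma>0$ such that $\gamma H$ has eigenvalues $1\ge\lambda_1\ge\lambda_2\ge\dots>0$, with eigenvectors $u_i$. Put
$$
w_i=\frac{\lambda_i\langle\theta^*,u_i\rangle^2}{2\gamma},\qquad \sigma=\sum_iw_i\delta_{\lambda_i},
$$
and assume $\sum_i w_i<\infty$. The width-$d$ model restricts $L$ to the span of $u_1,\dots,u_d$ and starts from $0$. We allow $d=\infty$, with $\lambda_\infty=0$.

**Definition 3.1 (Spectral dimension).** The problem has spectral dimension $\omega>0$, with constant $c>0$, if $\sigma((0,u))\sim\frac c\omega u^\omega$ as $u\to0^+$.

A *first-order method* is one whose query points and output lie in the span of the gradients already computed. Its coefficients may depend arbitrarily on the problem and on the horizon. After $k$ gradients, its error in direction $i\le d$ has been multiplied by $p(\lambda_i)$, for a real polynomial $p$ with $\deg p\le k$ and $p(0)=1$. Hence
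$$
L-L^*=\sum_{i>d}w_i+\|p\|_d^2,\qquad \|p\|_d^2:=\sum_{i\le d}w_i\,p(\lambda_i)^2. \tag{3}
$$
The first term is the approximation error and is asymptotic to $\frac c\omega\lambda_d^\omega$. The second is the optimization error. For GD with step $\gamma$ it equals $\mathcal E_{\rm GD}(k,d)=\|(1-\lambda)^k\|_d^2$. Its smallest possible value is
$$
\mathcal E_\star(k,d)=\min\{\|p\|_d^2:\ \deg p\le k,\ p(0)=1\}.
$$
We write $L_\star(k,d)$ for the corresponding loss. CG attains it in exact arithmetic. For $k<d$ and distinct eigenvalues with positive weights, the minimizer is the degree-$k$ orthogonal polynomial of $\sum_{i\le d}\lambda_iw_i\delta_{\lambda_i}$, so its zeros are positive. Thus $L_\star$ is also the loss of GD with the best step-size schedule for the given problem and horizon.

All proofs are in Appendix A.

**The Gradient Descent Baseline.** Write $\Gamma(\omega,y)=\int_y^\infty e^{-x}x^{\omega-1}dx$.

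**Proposition 3.2.** *Assume spectral dimension $\omega$. Let $k,d\to\infty$ and put $y=2k\lambda_d$. If $y$ is bounded, then $\mathcal E_{\rm GD}\sim c\,\Gamma(\omega,y)(2k)^{-\omega}$. If $y\to\infty$, then $\mathcal E_{\rm GD}=\lambda_d^\omega e^{-(1+o(1))y}$.*

**Scaling Laws for the Best Optimizer.** The best method can cancel individual eigenvalues, so its law depends on more than $\omega$.

**Definition 3.3 (Regular spectrum).** A problem of spectral dimension $\omega$ is *regular with exponent* $\alpha>0$ if, for some constant $C_0$ and integer $M\ge1$:

- **(R1)** $\lambda_{\lfloor xi\rfloor}/\lambda_i\to x^{-\alpha}$ as $i\to\infty$, for every $x>0$;
- **(R2)** $\lambda_i/(C_0i)\le\lambda_i-\lambda_{i+1}\le C_0\lambda_i/i$ for all $i$;
- **(R3)** $w_i+\dots+w_{i+n-1}\ge C_0^{-1}\lambda_i^\omega(n/i)^M$ for all $1\le n\le i$.

Power decays are regular with $M=1$. Almost surely they remain regular, with $M=4$, when the target coefficients are multiplied by independent standard Gaussians. Some condition like (R3) is needed. Concentrating the signal on the indices $i=j^2$ can preserve $c$ and $\omega$ while effectively doubling $\alpha$.

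The law involves three quantities. The first is the time scale
$$
T_k=\frac{vk}{\sqrt{\lambda_k}},\qquad v=\frac{4}{(\alpha+2)\kappa^{\alpha/2}},\qquad \kappa=\frac{\sqrt\pi\,\Gamma(1+1/\alpha)}{\Gamma(1/2+1/\alpha)}. \tag{4}
$$

The second is a crossover function that depends only on $\omega$. Let $\mathcal B$ be the set of even entire functions $F$ of exponential type at most $1$ that are real on $\mathbb R$ and have $F(0)=1$. For $r\ge0$, define
$$
\Phi_\omega(r)=\inf_{F\in\mathcal B}\mathcal J_r(F),\qquad \mathcal J_r(F)=2\int_r^\infty F(t)^2t^{2\omega-1}dt .
$$
This function is positive, continuous and non-increasing. With $I_0,I_1$ the modified Bessel functions,
$$
\Phi_\omega(0)=4^\omega\Gamma(\omega)\Gamma(\omega+1),\qquad \Phi_1(r)=\frac4{I_0(r)^2-I_1(r)^2}. \tag{5}
$$

The third is a rate that depends only on $\alpha$. For $\tau\in[0,1]$, let $\mu_\tau$ have density $\alpha^{-1}s^{-1-1/\alpha}$ on $(\tau^\alpha,\infty)$. For $\tau>0$, let $\nu_\tau$ maximize $\iint\log|s-s'|\,d\nu\,d\nu$ among probability measures $\nu\le\mu_\tau$. Set
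$$
U_\nu(z)=\int\log|1-z/s|\,d\nu(s),\qquad \Psi_\alpha(\tau)=-\min_{\operatorname{supp}\nu_\tau}U_{\nu_\tau}>0 .
$$

**Theorem 3.4 (Optimal scaling law).** *Consider a regular problem. Let $k,d\to\infty$ in any manner, with $d=\infty$ allowed, and put $r=T_k\sqrt{\lambda_d}$. Then*
$$
L_\star(k,d)-L^*\sim\frac c\omega\lambda_d^\omega+\frac{c\,\Phi_\omega(r)}{T_k^{2\omega}}. \tag{6}
$$
*The optimization error vanishes for $k\ge d$. Before that, it has three phases.*

***Phase 1.*** *If $r$ is bounded, then*
$$\mathcal E_\star(k,d)\sim c\,\Phi_\omega(r)\,T_k^{-2\omega}.$$

***Phase 2.*** *If $r\to\infty$ and $k/d\to0$, then*
$$\mathcal E_\star(k,d)=\lambda_d^\omega\,e^{-(2+o(1))r}.$$

***Phase 3.*** *If $k<d$ and $k/d\to\tau\in(0,1]$, then*
$$\mathcal E_\star(k,d)=e^{-(2+o(1))\Psi_\alpha(\tau)k}.$$

Compared with GD, the effective time $2k$ becomes $T_k^2$, and $\Phi_\omega$ replaces the incomplete Gamma function. The proof explains this time scale. A near-optimal polynomial spends a fraction $1/\kappa$ of its zeros on cancelling the largest eigenvalues. The remaining spectrum has size of order $\lambda_k$, and the other zeros provide acceleration on it.

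**Explicit Laws for Power Decays.** Suppose $\lambda_i=\gamma\ell\,i^{-\alpha}$ and $\langle\theta^*,u_i\rangle^2=\Delta^2i^{-\beta}$, with $\alpha+\beta>1$. Then
$$
\omega=\frac{\alpha+\beta-1}{\alpha},\qquad c=\frac{\ell\Delta^2}{2\alpha(\gamma\ell)^\omega},\qquad r=vk^{1+\alpha/2}d^{-\alpha/2}.
$$
For $k\ll d^{\alpha/(\alpha+2)}$, Theorem 3.4 gives
$$
\mathcal E_\star(k,d)\sim\frac{\ell\Delta^2}{2\alpha}\,\Gamma(\omega)\Gamma(\omega+1)\left(\frac{(\alpha+2)^2\kappa^\alpha}{4}\right)^{\omega}k^{-(\alpha+2)\omega}.
$$
For $d^{\alpha/(\alpha+2)}\ll k\ll d$, it gives
$$
\mathcal E_\star(k,d)=d^{-\alpha\omega}\exp\!\big(-(2v+o(1))\,k^{1+\alpha/2}d^{-\alpha/2}\big).
$$

As a check on the constant, take $w_i=\lambda_i=(\pi(i-\frac12))^{-2}$. Lambert's continued fraction for the tangent gives $\mathcal E_\star(k,\infty)=1/(2(k+1)(2k+1))$. Here $\omega=\frac12$, $c=\frac1{2\pi}$ and $T_k\sim2k^2$, so the theorem gives $1/(4k^2)$, in agreement.

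**Compute Allocation and Optimizer Efficiency.** We measure compute by $kd$.

**Corollary 3.5.** *Consider a regular problem with $\lambda_i\sim\Lambda i^{-\alpha}$, and put $\xi=\alpha\omega/(\alpha+1)$. As $\mathcal C\to\infty$,*
$$
\min_{kd\le\mathcal C}L_\star(k,d)-L^*\sim c\Lambda^\omega\,\mathcal C^{-(1+\alpha/2)\xi}\,\min_{r>0}\Big(\frac rv\Big)^{\xi}\Big(\frac1\omega+\frac{\Phi_\omega(r)}{r^{2\omega}}\Big).
$$
*The optimal width is of order $\mathcal C^{(\alpha+2)/(2\alpha+2)}$. For GD, the minimal excess loss is of order $\mathcal C^{-\xi}$.*

The theorem also limits the efficiency factors available in this model. The approximation error is common to all methods, which corresponds to $\rho_N=1$. At infinite width, Proposition 3.2 and (5) show that GD needs $(1+o(1))T_k^2/(8\Gamma(\omega+1)^{1/\omega})$ steps to match $k$ optimal steps. The largest data efficiency relative to GD is therefore
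$$
\rho_D\sim\frac{v^2}{8\,\Gamma(\omega+1)^{1/\omega}}\cdot\frac{k}{\lambda_k}.
$$

## 4. Conclusion

We determined the best scaling law that a first-order method can achieve on a regular truncated quadratic, jointly in width and training time. The excess loss is known up to $1+o(1)$ in every regime. In Phases 2 and 3, where the optimization error is a lower-order part of the loss, we give its exponential rate but not its prefactor. The analysis assumes exact gradients and exact arithmetic. It does not cover methods such as Adam, Muon or Shampoo, whose updates leave the span of the gradients. It does show that any method improving on (6) must leave that span.

## Appendix A. Deferred Proofs

Limits are taken along a sequence of pairs $(k,d)$. The positive constants $C,c_0$ may change from line to line. They may depend on the problem and on fixed auxiliary parameters, but not on $k$ or $d$. The *counting measure* of a finite set $X$ is $k^{-1}\sum_{x\in X}\delta_x$. Weak convergence is against bounded continuous functions, and $\operatorname{sinc}t=(\sin t)/t$.

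### A.1 Rescaling the spectral measure

Definition 3.1 implies $\sigma((0,u])\sim\frac c\omega u^\omega$ as well. The approximation error lies between $\sigma((0,\lambda_d))$ and $\sigma((0,\lambda_d])$, which proves its stated asymptotics. Moreover, $\sigma((0,u])\le Cu^\omega$ for all $u>0$. Summing over dyadic intervals gives
$$
\sum_{\lambda_i\ge u}w_i(\lambda_i/u)^{-\omega-1}\le Cu^\omega. \tag{7}
$$

**Lemma A.1.** *Let $S\to\infty$ and $S\lambda_d\to y<\infty$. Suppose that continuous functions $g_k$ converge to $g$ locally uniformly on $[0,\infty)$, and that $0\le g_k(x)\le C(1+x)^{-\omega-1}$ at the points $x=S\lambda_i$. Then*
$$
S^\omega\sum_{i\le d}w_ig_k(S\lambda_i)\to c\int_y^\infty g(x)x^{\omega-1}dx .
$$

*Proof.* The distribution functions of $S^\omega\sum_{i\le d}w_i\delta_{S\lambda_i}$ converge to $\frac c\omega(x^\omega-y^\omega)_+$. This gives convergence on each interval $[0,R]$. By (7), the remaining terms contribute at most $C/R$. ∎

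**Proof of Proposition 3.2.** For bounded $y$, pass to a subsequence on which $y$ converges. Apply Lemma A.1 with $S=2k$ and $g_k(x)=(1-x/2k)_+^{2k}\le e^{-x}$.

For $y\ge1$ and $i\le d$, we have $(1-\lambda_i)^{2k}\le e^{-y}e^{1-\lambda_i/\lambda_d}$. So (7) gives $\mathcal E_{\rm GD}\le C\lambda_d^\omega e^{-y}$. In the other direction, fix $\varepsilon>0$. The eigenvalues in $(\lambda_d,(1+\varepsilon)\lambda_d)$ have total weight at least $c_0\lambda_d^\omega$, and each satisfies $(1-\lambda_i)^{2k}\ge e^{-(1+\varepsilon+o(1))y}$. Let $\varepsilon\to0$. ∎

### A.2 The limiting distribution of zeros

From now on the problem is regular. Put $s_i=\lambda_i/\lambda_k$. By (R1) and monotonicity,
$$
k^{-1}\#\{i:s_i>s\}\to s^{-1/\alpha}=\mu_0((s,\infty))\qquad(s>0). \tag{8}
$$
In particular, $k/d\to0$ if and only if $s_d\to0$. Since $r=vk\sqrt{s_d}$, this holds in both Phase 1 and Phase 2.

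Let $\mathfrak a_B$ be the arcsine law on $[0,B]$, that is, the law of $B\sin^2\Theta$ with $\Theta$ uniform on $(0,\pi/2)$. Its classical potential is
$$
U_{\mathfrak a_B}(B\sin^2\theta)=2|\operatorname{Im}\theta|\qquad(\theta\in\mathbb C).
$$
We have $\mathbb E\sin^{2/\alpha}\Theta=1/\kappa$, so $b:=\kappa^\alpha>1$. Also,
$$
\int_0^\infty\mathfrak a_{bu^{-\alpha}}((s,\infty))\,du=(b/s)^{1/\alpha}\,\mathbb E\sin^{2/\alpha}\Theta=s^{-1/\alpha}.
$$
Thus $\mu_0=\int_0^\infty\mathfrak a_{bu^{-\alpha}}\,du$. Define
$$
\nu_0=\int_0^1\mathfrak a_{bu^{-\alpha}}\,du,\qquad U=U_{\nu_0},\qquad \varphi(\zeta)=2\int_0^1\arcsin\frac{\zeta u^{\alpha/2}}{\sqrt b}\,du\quad(|\zeta|<\sqrt b).
$$
These definitions have the following consequences.

- $\nu_0$ is a probability measure with $\nu_0\le\mu_0$, and $\nu_0=\mu_0$ on $[b,\infty)$.
- $U$ is continuous and nonnegative on $\mathbb C$, and vanishes on $[0,b]$.
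- $\varphi$ is odd and analytic, $\varphi'(0)=v$, and $\varphi'>0$ on $[0,\sqrt b)$.
- $\nu_0([0,\zeta^2])=\varphi(\zeta)/\pi$ for $0\le\zeta<\sqrt b$.
- $U(\zeta^2)=|\operatorname{Im}\varphi(\zeta)|$ for $|\zeta|<\sqrt b$, because $\operatorname{Im}\arcsin\zeta$ has the sign of $\operatorname{Im}\zeta$.

Fix $\delta_0\in(0,1)$ so small that the local inverse $\psi$ of $\varphi$ is analytic on $\{|u|<4\delta_0\}$, with $|\psi|<1$ there. The function $\psi$ is odd and is real on the real axis. We have
$$
kU\big(\psi(t/k)^2\big)=|\operatorname{Im}t|\qquad(|t|<4\delta_0k). \tag{9}
$$

We will use the following form of the principle of descent.

**Lemma A.2.** *Suppose that the counting measures of $X_k\subset(0,\infty)$ converge weakly to $\nu$, that their integrals of $\log(1+1/s)$ converge to $\int\log(1+1/s)\,d\nu<\infty$, and that $U_\nu$ is continuous. Then, locally uniformly in $z\in\mathbb C$,*
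$$
\prod_{x\in X_k}|1-z/x|\le e^{kU_\nu(z)+o(k)}.
$$

*Proof.* For $\eta>0$,
$$
\log|1-z/s|\le\log\frac{\max(|s-z|,\eta)}{1+s}+\log(1+1/s).
$$
The first term on the right is bounded and continuous in $s$, and it is Lipschitz in $z$ uniformly in $s$. Integrate and pass to the limit along any sequence $z_k\to z$. Then let $\eta\downarrow0$ by monotone convergence. Continuity of $U_\nu$ gives local uniformity. ∎

### A.3 Upper bounds in Phases 1 and 2

We first construct a polynomial that cancels the large eigenvalues and behaves like a cosine near zero.

**Lemma A.3.** *Let $a=a_k\ge0$ tend to $0$. There are real polynomials $P_k$ of degree $k+o(k)$ with $P_k(0)=1$, and numbers $\epsilon_k\to0$, such that:*

1. *$P_k(s_i-a)=0$ whenever $s_i-a>b$;*
2. *$P_k(\psi(t/k)^2)=e^{h_k(t)}\cos t$ with $|h_k(t)|\le\epsilon_k|t|^2/k$, for complex $|t|\le\delta_0k$;*
3. *$|P_k(s)|\le e^{\epsilon_kks}$ for $0\le s\le b$.*

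*Proof.* Take as zeros all points $s_i-a>b$, together with all points $q_j\in(0,b)$ satisfying $\nu_0([0,q_j])=(j-\frac12)/k$ for an integer $j\ge1$. Normalize so that $P_k(0)=1$. Part 1 holds by construction.

By (8), the counting measures of these zeros converge weakly to $\nu_0$. Since $\nu_0([0,s])\le C\sqrt s$, we have $q_j\ge c_0(j/k)^2$. Hence $\log(1+1/s)$ is uniformly integrable for these measures, and Lemma A.2 gives
$$
|P_k(z)|\le e^{kU(z)+o(k)}\quad\text{locally uniformly.} \tag{10}
$$

In the disc $|t|<4\delta_0k$, the zeros of $P_k(\psi(t/k)^2)$ are simple and are exactly the points $\pm k\varphi(\sqrt{q_j})=\pm\pi(j-\frac12)$ of that disc. The quotient by $\cos t$ is therefore $e^{h_k(t)}$, where $h_k$ is analytic and even and $h_k(0)=0$.

Choose $R\in\pi\mathbb Z\cap[2\delta_0k,2\delta_0k+\pi]$. For large $k$, the square $|\operatorname{Re}t|,|\operatorname{Im}t|\le R$ lies in the disc. On its boundary, $|\cos t|\ge\frac14e^{|\operatorname{Im}t|}$. By (9), (10) and the maximum principle, $\operatorname{Re}h_k\le o(k)$ on the square.

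Now regard $h_k$ as an analytic function of $t^2$. The Borel–Carathéodory inequality gives
$$
|h_k(t)|\le\frac{2|t|^2}{4\delta_0^2k^2-|t|^2}\,o(k)\qquad(|t|\le\delta_0k),
$$
which is part 2.

For $s\le\psi(\delta_0)^2$, part 3 follows from part 2 and $\varphi(\sqrt s)\le C\sqrt s$, after enlarging $\epsilon_k$. For $\psi(\delta_0)^2\le s\le b$, it follows from (10), because $U(s)=0$. ∎

**Damping.** Fix $\varepsilon>0$ and an integer $Q\ge\omega+1$. Put $m=\lfloor\varepsilon k/(Q+2)\rfloor$ and
$$
D_k(s)=(1-s/b)^m\left(\frac{\sin\big((2m+1)\arcsin\sqrt{s/b}\big)}{(2m+1)\sqrt{s/b}}\right)^{Q}.
$$
This is a polynomial of degree $(Q+1)m$ with only positive zeros, and $D_k(0)=1$. The inequality $|\sin n\theta|\le\min(1,n|\sin\theta|)$ gives
$$
|D_k(s)|\le Ce^{-ms/b}(1+k^2s)^{-Q/2}\qquad(0\le s\le b).
$$
For large $k$ we have $m/b\ge\epsilon_kk$. Consequently,
$$
\deg(P_kD_k)\le(1+\varepsilon)k,\qquad |P_kD_k(s)|^2\le C(1+k^2s)^{-Q}\quad(0\le s\le b). \tag{11}
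$$
At $s=t^2/(vk)^2$, we have $P_k\to\cos t$ and $D_k\to\operatorname{sinc}^Q(\varepsilon't)$ locally uniformly in $t\in\mathbb C$, where $\varepsilon'=2\varepsilon/((Q+2)v\sqrt b)$.

**Phase 1.** Suppose $r\to r_0<\infty$, and take $a=0$.

The infimum defining $\Phi_\omega(r_0)$ can be restricted to $\mathcal B\cap L^2(\mathbb R)$. Indeed, let $F\in\mathcal B$ have $\mathcal J_{r_0}(F)<\infty$, and let $0<\eta<1$. Then $G(t)=F((1-\eta)t)\operatorname{sinc}(\eta t)$ lies in $\mathcal B\cap L^2(\mathbb R)$, and
$$
\mathcal J_{r_0}(G)\le(1-\eta)^{-2\omega}\mathcal J_{(1-\eta)r_0}(F)\to\mathcal J_{r_0}(F)\qquad(\eta\to0).
$$

Fix $G\in\mathcal B\cap L^2(\mathbb R)$. By the Paley–Wiener and Shannon sampling theorems, its cardinal series at the zeros of the cosine converges uniformly on $\mathbb R$. Since $G$ is even, the symmetric partial sums have the form
$$
G_N(t)=\cos t\sum_{j=1}^N\frac{g_j}{t^2-\pi^2(j-\frac12)^2},\qquad g_j\in\mathbb R.
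$$
For fixed $N$, define
$$
p_k(\lambda_ks)=P_k(s)D_k(s)\sum_{j=1}^N\frac{g_j}{v^2k^2(s-q_j)} .
$$
The poles cancel against zeros of $P_k$, so $p_k$ is a polynomial of degree at most $(1+\varepsilon)k$. Since $v^2k^2q_j\to\pi^2(j-\frac12)^2$,
$$
p_k(t^2/T_k^2)\to G_N(t)\operatorname{sinc}^Q(\varepsilon't).
$$
The convergence is locally uniform away from the cancelled poles, and hence everywhere by the maximum principle.

The rational factor is bounded for $vk\sqrt s\ge\pi N$. Together with (11), the local convergence and part 1 of Lemma A.3, this gives $p_k(\lambda_i)^2\le C(1+T_k^2\lambda_i)^{-Q}$ for all $i$. Lemma A.1 with $S=T_k^2$ now yields
$$
T_k^{2\omega}\frac{\|p_k\|_d^2}{p_k(0)^2}\to\frac{c\,\mathcal J_{r_0}\big(G_N\operatorname{sinc}^Q(\varepsilon'\cdot)\big)}{G_N(0)^2}.
$$
As $N\to\infty$, the right side tends to $c\,\mathcal J_{r_0}(G\operatorname{sinc}^Q(\varepsilon'\cdot))\le c\,\mathcal J_{r_0}(G)$, because $Q>\omega$. Therefore
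$$
\limsup T_k^{2\omega}\,\mathcal E_\star(\lfloor(1+\varepsilon)k\rfloor,d)\le c\,\Phi_\omega(r_0). \tag{12}
$$

**Phase 2.** Take $a=s_d=r^2/(vk)^2\to0$ and define $p_k(\lambda_ks)=(P_kD_k)(s-a)$. For $i\le d$ and $r\ge1$,
$$
v^2k^2(s_i-a)=r^2(\lambda_i/\lambda_d-1)\ge\lambda_i/\lambda_d-1.
$$
So (7), (11) and part 1 of Lemma A.3 give $\|p_k\|_d^2\le C\lambda_d^\omega$.

The number $t=k\varphi(\mathrm i\sqrt a)$ is purely imaginary, with $|t|\sim r=o(k)$. Part 2 of Lemma A.3 therefore gives $|P_k(-a)|=e^{(1+o(1))r}$. Also $D_k(-a)\ge1$, since the zeros of $D_k$ are positive. Dividing $p_k$ by $p_k(0)$, we obtain
$$
\mathcal E_\star(\lfloor(1+\varepsilon)k\rfloor,d)\le\lambda_d^\omega e^{-(2+o(1))r}. \tag{13}
$$

**Removing the extra degree.** Apply (12) and (13) with $k'=\lfloor k/(1+\varepsilon)\rfloor$ in place of $k$. By (R1), $T_{k'}/T_k\to\vartheta:=(1+\varepsilon)^{-1-\alpha/2}$. In Phase 1 this gives
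$$\limsup T_k^{2\omega}\mathcal E_\star(k,d)\le c\,\vartheta^{-2\omega}\Phi_\omega(\vartheta r_0),$$
and in Phase 2 it gives $\mathcal E_\star(k,d)\le\lambda_d^\omega e^{-(2\vartheta+o(1))r}$. The function $\Phi_\omega$ is an infimum of continuous functions, so it is upper semicontinuous. Letting $\varepsilon\to0$ proves both upper bounds.

### A.4 Interpolation and Phase 3

In this subsection, $k<d$ and $k/d\to\tau\in[0,1]$. Call a nonzero measure $\nu\le\mu_\tau$ *admissible* if its support is bounded away from $0$. Such a measure has a bounded density and a finite logarithmic moment. Hence $U_\nu$ is continuous, and $U_\nu(x)\to\infty$ as $x\to+\infty$. Put $m(\nu)=\min_{\operatorname{supp}\nu}U_\nu$.

**Lemma A.4.** *Let $\nu$ be admissible, and let $N_k\le d$ be integers such that $N_k/k$ tends to the mass of $\nu$. One can choose $N_k$ of the points $s_i$, $i\le d$, all within distance $o(1)$ of $\operatorname{supp}\nu$, whose counting measures converge weakly to $\nu$.*

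*Proof.* If $\nu=\mu_\tau$, any choice works by (8). Otherwise fix a small $\eta>0$. The open $\eta$-neighbourhood of $\operatorname{supp}\nu$ has $\mu_\tau$-mass strictly larger than the mass of $\nu$, because $\mu_\tau$ has positive density on a half-line. For large $k$, this neighbourhood therefore contains at least $N_k$ of the points.

Partition $[0,1/\eta]$ into intervals $I$ shorter than $\eta$. By (8), we can select $k\nu(I)+o(k)$ points from each interval with $\nu(I)>0$, taking at most $N_k$ in total. Complete the selection with other points of the neighbourhood. This adds $k\nu((1/\eta,\infty))+o(k)$ points. Finally, let $\eta\to0$ sufficiently slowly with $k$. ∎

**Lemma A.5.** *Let $\nu$ be an admissible probability measure. Uniformly over polynomials $p$ of degree at most $k$, and locally uniformly in $z$,*
$$
|p(\lambda_kz)|\le\|p\|_d\,\exp\big(k(U_\nu(z)-m(\nu))+o(k)\big).
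$$

*Proof.* Choose $k+1$ nodes $x_0<\dots<x_k$ by Lemma A.4. They are bounded away from $0$, so their eigenvalue indices are at most $Ck$. By (R1) and (R3) with $n=1$, their weights are at least $k^{-C}$. Hence $|p(\lambda_kx_j)|\le k^C\|p\|_d$. Lagrange's formula reads
$$
p(\lambda_kz)=\sum_jp(\lambda_kx_j)\prod_{l\ne j}\frac{1-z/x_l}{1-x_j/x_l}.
$$
Lemma A.2 applies along any sequence of omitted nodes. It bounds the numerators by $e^{kU_\nu(z)+o(k)}$, uniformly in $j$. It remains to prove that
$$
\sum_{l\ne j}\log|1-x_j/x_l|\ge k\,m(\nu)-o(k)\quad\text{uniformly in }j. \tag{14}
$$

By (R2), $|\log(x_j/x_l)|\ge c_0|j-l|/k$. We also have $|1-e^u|\ge\frac12\min(|u|,1)$ for real $u$, and $\sum_{n\ge1}\log^+(X/n)\le X$. For $0<\eta\le\frac12$, these facts give
$$
\sum_{l\ne j}\log|1-x_j/x_l|\ge\sum_{l\ne j}\log\max(|1-x_j/x_l|,\eta)-C\eta k, \tag{15}
$$
with $C$ independent of $\eta$.

At least half of the nodes lie below a fixed number $R_0$. If $x_j>R>2R_0$, then (15) with $\eta=\frac12$ is at least $\frac k2\log(R/R_0-1)-Ck$. Fix $R$ so large that this exceeds $k\,m(\nu)$.

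For $x_j\le R$, the truncated kernel in (15) is bounded and continuous in $x_l$, and uniformly Lipschitz in $x_j$. By weak convergence, the right side of (15) is at least $k(U_\nu(x_j)-C\eta-o(1))$, uniformly in $j$. Since $x_j$ is within $o(1)$ of the support, $U_\nu(x_j)\ge m(\nu)-o(1)$. Letting $\eta\to0$ proves (14). ∎

**Proof of Phase 3.** Let $\tau>0$. The densities of the probability measures $\nu\le\mu_\tau$ form a weak-$*$ compact subset of $L^\infty(\mu_\tau)$. The energy is continuous on this set, because its kernel belongs to $L^1(\mu_\tau\otimes\mu_\tau)$. So a maximizer $\nu_\tau$ exists. The argument below applies to any maximizer, and thus also shows that $\Psi_\alpha$ is well defined. At the leftmost point of its support $U_{\nu_\tau}$ is negative, so $\Psi_\alpha(\tau)>0$.

Lemma A.5 at $z=0$ gives $\mathcal E_\star\ge e^{-2k\Psi_\alpha(\tau)-o(k)}$.

For the upper bound, first let $\tau<1$. Then
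$$U_{\nu_\tau}\le m(\nu_\tau)\quad\text{on }\operatorname{supp}(\mu_\tau-\nu_\tau).$$
Otherwise, moving a little mass from near a minimizer of $U_{\nu_\tau}$ on $\operatorname{supp}\nu_\tau$ to near a violating point would increase the energy to first order. In particular, $\operatorname{supp}(\mu_\tau-\nu_\tau)$ is compact. Apply Lemma A.4 to $\mu_\tau-\nu_\tau$ to obtain a set $Y$ of $d-k$ points. If $\tau=1$, then $\nu_1=\mu_1$, and we let $Y$ consist of the $d-k=o(k)$ points closest to a minimizer of $U_{\nu_1}$ on $[1,\infty)$.

In both cases, the other $k$ points form a set $X$ whose counting measures converge to $\nu_\tau$. The polynomial $\prod_{x\in X}(1-s/x)$ vanishes on $X$. By Lemma A.2, its modulus on $Y$ is at most $e^{-k\Psi_\alpha(\tau)+o(k)}$. Since $\sum_i w_i<\infty$, the upper bound follows. ∎

**A consequence for $\tau=0$.** If $k/d\to0$, then uniformly over $\deg p\le k$,
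$$
\big|p(\lambda_k\psi(t/k)^2)\big|\le\|p\|_d\,e^{|\operatorname{Im}t|+o(k)}\qquad(|t|\le\delta_0k). \tag{16}
$$

To prove this, form $\nu^a$ from $\nu_0$ by spreading the mass of $[0,a]$ uniformly over $[b/4,b/2]$. On the latter interval, $\mu_0-\nu_0=\int_1^\infty\mathfrak a_{bu^{-\alpha}}du$ has density bounded below. So $\nu^a$ is admissible for small $a$.

The signed measure $\nu^a-\nu_0$ has total mass zero and is supported in $[0,b]$. Its density is bounded in modulus by $Cs^{-1/2}\mathbf 1_{s\le a}+C\sqrt a$, which tends to zero in $L^{3/2}$. Hence $\int\log|z-s|\,d(\nu^a-\nu_0)\to0$ uniformly on $\mathbb C$. For $|z|\le2b$ this follows from Hölder's inequality, and for $|z|>2b$ it follows after subtracting $\log|z|$ from the integrand.

Thus $U_{\nu^a}\to U$ uniformly as $a\to0$. Since $U\ge0$, we get $\liminf_{a\to0}m(\nu^a)\ge0$. Lemma A.5 and (9) now give (16).

### A.5 Lower bounds in Phases 1 and 2

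The error $e^{o(k)}$ in (16) is too large for these phases. We remove it by localizing with a Gaussian and then using the density of the eigenvalues near zero.

Assume $k/d\to0$. For $i\ge k$, put $t_i=k\varphi(\sqrt{s_i})$. Let $\tilde r=t_d$, with $\tilde r=0$ if $d=\infty$. Then $\tilde r=(1+o(1))r$.

**Lemma A.6.** *For every $\eta\in(0,1)$ there are $\delta\in(0,\delta_0]$ and $C$ with the following property for large $k$. For every polynomial $p$ and every $t\in[\tilde r,\delta k/2]$, some index $i\le d$ satisfies*
$$
t_i\in[t,t+\eta],\qquad p(\lambda_i)^2\le C(1+t)^M\,T_k^{2\omega}\|p\|_d^2 .
$$

*Proof.* On $[0,1]$, $\varphi'$ is bounded above and below by positive constants. So for $i\ge k$ we have $t_i\asymp T_k\sqrt{\lambda_i}$, and (R2) gives $t_i-t_{i+1}\le Ct_{i+1}/i$. The points $t_i$ decrease from $k\varphi(1)$ to $0$. Choose $\delta<\varphi(1)$ so small that every gap meeting $[0,\delta k]$ has length at most $C\delta\le\eta/8$.

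The points in $[t+\eta/2,t+\eta]$ then have consecutive indices $j,\dots,j+n-1$ and span a length of at least $\eta/4$. All these indices are at most $d$, since $t\ge\tilde r$. The gap bound implies $n/j\ge c_0/(1+t)$. Also $\lambda_j\ge c_0T_k^{-2}$, since $t_j\ge\eta/2$.

Apply (R3) to the first $\min(n,j)$ of these indices. Their total weight is at least $c_0T_k^{-2\omega}(1+t)^{-M}$. Choose among them the index with the smallest value of $p(\lambda_i)^2$. ∎

**Lemma A.7 (Growth bound).** *For every $\varepsilon\in(0,1)$ there are $\delta,C>0$ with the following property for large $k$. If $\deg p\le k$ and*
$$
f(t)=p\big(\lambda_k\psi(t/k)^2\big)\operatorname{sinc}^M(\varepsilon t/M)\,e^{-\varepsilon t^2/k},
$$
*then*
$$
|f(t)|\le C\,T_k^\omega\|p\|_d\,\exp\big((1+7\varepsilon)\tilde r+(1+3\varepsilon)|\operatorname{Im}t|\big)\qquad(|t|\le\delta k).
$$

*Proof.* Normalize so that $T_k^\omega\|p\|_d=1$. In particular, $\|p\|_d\le1$ for large $k$.

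*Step 1: a Lipschitz comparison function.* Using the principal square root, define
$$
h(t)=\frac{1+3\varepsilon}{\varepsilon}\int_1^{1+\varepsilon}\operatorname{Re}\sqrt{u^2\tilde r^2-t^2}\,du .
$$
This function is even and continuous, and it is harmonic off $\Sigma=\{t\in\mathbb R:|t|\ge\tilde r\}$. For $a\ge0$, the identity $(\operatorname{Re}\sqrt z)^2=(|z|+\operatorname{Re}z)/2$ gives $|\operatorname{Im}t|\le\operatorname{Re}\sqrt{a^2-t^2}\le a+|\operatorname{Im}t|$. Hence
$$
(1+3\varepsilon)|\operatorname{Im}t|\le h(t)\le(1+7\varepsilon)\tilde r+(1+3\varepsilon)|\operatorname{Im}t|. \tag{17}
$$

Moreover, $h$ is $K$-Lipschitz for some $K\ge1$ that depends only on $\varepsilon$. This is clear if $\tilde r=0$. Otherwise, homogeneity reduces the claim to $\tilde r=1$. Off the real axis, the gradient of the integrand has norm $|t|/|u^2-t^2|^{1/2}$. This is at most $2$ for $|t|\ge4$, and at most $4\,|u-|t||^{-1/2}$ for $|t|\le4$. Both bounds have uniformly bounded integrals in $u$.

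Put $\eta=1/(8K)$, and take $\delta$ from Lemma A.6. Let $B$ be the maximum of $|f|e^{-h}$ on $|t|\le\delta k$. By (17), it suffices to prove $B\le C$. We may assume $B>1$.

*Step 2: the maximum lies on $\Sigma$.* Write $t=x+\mathrm iy$. By (16), (17) and $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$,
$$
\log|f(t)|-h(t)\le-2\varepsilon|y|+\frac{\varepsilon(y^2-x^2)}k+o(k)\le-\frac{\varepsilon|t|^2}k+o(k),
$$
where we used $|y|\le k$. For large $k$, this is negative on the annulus $\delta k/2\le|t|\le\delta k$.

The function $\log|f|-h$ is subharmonic on $\{|t|<\delta k\}\setminus\Sigma$, and every component of this set meets the annulus. By the maximum principle and evenness, $B$ is attained at a real point $t_*\in[\tilde r,\delta k/2]$.

*Step 3: comparison with a nearby eigenvalue.* On the disc $|t-t_*|\le1/K$, we have $|f(t)|\le Be^{h(t)}\le e|f(t_*)|$. The Schwarz lemma gives
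$$
|f(t)-f(t_*)|\le(1+e)K|t-t_*|\,|f(t_*)|\le\tfrac12|f(t_*)|\qquad(|t-t_*|\le\eta).
$$
Lemma A.6 provides a point $t_i\in[t_*,t_*+\eta]$ with $|p(\lambda_i)|\le C(1+t_*)^{M/2}$. The sinc factor then gives $|f(t_i)|\le C$. Since $h\ge0$, we conclude that $B\le|f(t_*)|\le2|f(t_i)|\le C$. ∎

For the rest of this subsection, let $p$ attain $\mathcal E_\star(k,d)$.

**Phase 1.** Suppose $r\to r_0<\infty$. Pass to a subsequence realizing $\liminf T_k^{2\omega}\|p\|_d^2$, which is finite by Section A.3. Put $F_k(t)=p(\lambda_k\psi(t/k)^2)$.

On the circles $|t|=(j+\frac12)\pi M/\varepsilon$, the function $|\sin(\varepsilon t/M)|$ is bounded below uniformly in $j$. On those circles that lie in $|t|\le\delta k$, Lemma A.7 gives
$$
|F_k(t)|\le C(1+|t|)^M\exp\big((1+3\varepsilon)|t|+\varepsilon|t|^2/k\big).
$$
By the maximum principle and Montel's theorem, a further subsequence converges locally uniformly to an entire function $F$. This function is even and real on $\mathbb R$, and $F(0)=1$. Its type is at most $1+3\varepsilon$ for every $\varepsilon$, so $F\in\mathcal B$.

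We also have $p(t^2/T_k^2)=F_k(k\varphi(t/(vk)))\to F(t)$ locally uniformly. Apply Lemma A.1 with $S=T_k^2$ after multiplying by a continuous compactly supported cutoff, and let the cutoff increase to $1$. This gives
$$
\liminf T_k^{2\omega}\mathcal E_\star(k,d)\ge c\,\mathcal J_{r_0}(F)\ge c\,\Phi_\omega(r_0).
$$
Together with the upper bound, we have proved
$$
T_k^{2\omega}\mathcal E_\star(k,d)\to c\,\Phi_\omega(r_0)\quad\text{whenever }r\to r_0<\infty. \tag{18}
$$
It also follows that $\Phi_\omega(r_0)=\mathcal J_{r_0}(F)>0$.

**Phase 2.** Lemma A.7 at $t=0$, where $f(0)=1$, gives
$$
\mathcal E_\star(k,d)\ge c_0T_k^{-2\omega}e^{-2(1+7\varepsilon)\tilde r}=c_0\lambda_d^\omega\,r^{-2\omega}e^{-2(1+7\varepsilon)\tilde r}.
$$
Since $\tilde r\sim r\to\infty$ and $\varepsilon$ is arbitrary, this matches the upper bound.

### A.6 The uniform law and its consequences

**Completing Theorem 3.4.** Since $\lambda_{d+1}/\lambda_d\to1$, every $r_0\ge0$ is the limit of $T_k\sqrt{\lambda_d}$ for a suitable choice $d=d(k)$. So $\Phi_\omega$ is positive everywhere. It is non-increasing by definition.

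To prove continuity, let $r_n\to r_0$. By (18), we can choose pairs $(k_n,d_n)$, tending to infinity, for which $T_{k_n}\sqrt{\lambda_{d_n}}$ is within $1/n$ of $r_n$ and $T_{k_n}^{2\omega}\mathcal E_\star(k_n,d_n)$ is within $1/n$ of $c\,\Phi_\omega(r_n)$. Applying (18) to these pairs gives $\Phi_\omega(r_n)\to\Phi_\omega(r_0)$. Phase 1 for arbitrary bounded $r$ now follows by taking subsequences.

For $k\ge d$, the polynomial $\prod_{i\le d}(1-\lambda/\lambda_i)$ shows that $\mathcal E_\star=0$.

It suffices to check (6) along subsequences that lie in one of the three phases or have $k\ge d$. In Phase 1, it follows from (3). In every other case $r\to\infty$ and $\mathcal E_\star=o(\lambda_d^\omega)$. In those cases we also have
$$T_k^{-2\omega}\Phi_\omega(r)\le\Phi_\omega(0)\,r^{-2\omega}\lambda_d^\omega=o(\lambda_d^\omega),$$
so both sides of (6) are asymptotic to $\frac c\omega\lambda_d^\omega$. ∎

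**The values in (5).** We use the following description of the even part of a homogeneous de Branges space (de Branges, 1968; Holt & Vaaler, 1996). For $\omega>0$, the even entire functions of type at most $1$ with $\|F\|^2=2\int_0^\infty|F|^2t^{2\omega-1}dt<\infty$ form a Hilbert space. Its reproducing kernel is
$$
\mathcal K(z,z')=\frac{2}{4^\omega\Gamma(\omega)^2}\int_0^1 j(zu)\,j(\overline{z'}u)\,u^{2\omega-1}du,\qquad j(t)=\Gamma(\omega)(2/t)^{\omega-1}J_{\omega-1}(t).
$$
The least squared norm subject to $F(z)=1$ is $1/\mathcal K(z,z)$, and for $z\in\mathrm i\mathbb R$ the minimizer is real on $\mathbb R$. Taking $z=0$ gives $\Phi_\omega(0)$.

For $\omega=1$, the substitution $G(u)=F(\sqrt{u^2+r^2})$ is a bijection of the even entire functions of type at most $1$. It turns $\mathcal J_r(F)$ into $\|G\|^2$ and $F(0)$ into $G(\mathrm ir)$. Finally,
$$
\mathcal K(\mathrm ir,\mathrm ir)=\tfrac12\int_0^1I_0(ru)^2u\,du=\tfrac14\big(I_0(r)^2-I_1(r)^2\big).
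$$

**Proof of Corollary 3.5.** The excess loss is bounded away from zero if $d$ is bounded. The same holds if $k$ is bounded, since $\mathcal E_\star(k,d)\ge\mathcal E_\star(k,k+1)>0$ for $d>k$. Optimal pairs therefore have $k,d\to\infty$, and we may take $k=\lfloor\mathcal C/d\rfloor$. Then $r\sim v\,\mathcal C^{1+\alpha/2}d^{-1-\alpha}$, and (6) becomes
$$
L_\star-L^*\sim c\Lambda^\omega\mathcal C^{-(1+\alpha/2)\xi}\,(r/v)^\xi\big(\omega^{-1}+r^{-2\omega}\Phi_\omega(r)\big).
$$
The function of $r$ on the right is continuous and positive. It tends to infinity at $0$ and at $\infty$, because $0<\xi<\omega$. Every positive $r$ is attainable in the limit, which proves the claims for $L_\star$. For GD, the same argument applies with Proposition 3.2 and $y\sim2\Lambda\mathcal Cd^{-1-\alpha}$. ∎

**Gaussian targets.** Take power decays and multiply each $w_i$ by $Z_i^2$, with $Z_i$ independent standard Gaussians. By the strong law of large numbers and summation by parts, $c$ and $\omega$ are almost surely unchanged. The Chernoff bound $\mathbb P(\chi_n^2\le nx)\le(ex)^{n/2}$ gives, for $n\le i$,
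$$
\mathbb P\Big(Z_i^2+\dots+Z_{i+n-1}^2\le\frac n{2e}(n/i)^3\Big)\le2^{-n/2}(n/i)^{3/2}.
$$
These probabilities are summable over $1\le n\le i$. By the Borel–Cantelli lemma, only finitely many of the events occur. All weights are almost surely positive, so (R3) holds with $M=4$ and a finite random $C_0$.
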